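# Switching times of a sparse directed neural network with noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bistable network of $N$ rate neurons with external and internal noise, and determine the time it takes to switch from low to high activity. The coupling matrix may be asymmetric and sparse. It must have bounded absolute row and column sums, and be $\epsilon$-close to uniform coupling in operator norm and in its row and column sums. We assume smooth bounded gain and noise, nondegenerate noise and steady states, and a positive gain slope at the low state. We prove a Kramers law whose barrier is a universal series in the densities of network motifs. For every $m$ and small $\epsilon$, a finite part of the series gives the logarithm of the mean switching time up to $O(N\epsilon^m)+o(1)$. For directed Erdős–Rényi networks of mean degree $d\ge N^\delta$, with any $\delta>0$, this determines the mean time up to a factor $1+o(1)$ and yields an exponential law. If the connection probability stays away from one, the logarithm of the mean time has Gaussian fluctuations between networks. For large fixed $d$, we obtain the exponent to all orders in $1/d$.

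## I. INTRODUCTION

Neural populations often have several stable levels of activity, and spontaneous transitions between them are a candidate source of slow cortical variability [1,2]. A deterministic mean-field equation locates these levels but does not say how long they last. In a network of $N$ units the lifetime is of order $e^{N\Delta}$. To find it up to a factor close to one, the barrier $\Delta$ must be known with error $o(1/N)$. Features of the wiring that disappear in the thermodynamic limit can therefore change the lifetime by many orders of magnitude.

Klinshov and Franović [3] used a Gaussian closure to derive a stochastic mean-field model for rate neurons on a sparse random graph. They predicted stochastic switching in the bistable regime and left its analysis open. Switching was later studied within such approximate models [4]. However, a closure of fixed order in the inverse mean degree $1/d$ does not control the barrier to the required accuracy.

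Sharp transition times are known for reversible diffusions [5,6] and, recently, for a class of non-Gibbsian diffusions in fixed dimension [7,8]. On Erdős–Rényi graphs with fixed connection probability, the transition time of the reversible Ising dynamics is known up to a random factor of order one [9]. Large deviations and central limit theorems for diffusions on random graphs concern bounded time intervals [10]. These results do not cover the present system, which has growing dimension, quenched sparse couplings, multiplicative noise and no explicit invariant measure.

The influence of wiring has also been studied by formal methods. Deroulers and Monasson [11] computed the first inverse-degree correction for the contact process. Hindes and Assaf [12] and Ishii and Kori [13] related escape rates to degree dispersion using the annealed network approximation. Motif statistics have been used to describe synchrony and linear correlations [14].

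In the present paper we prove that motif densities determine the switching time to all orders, for individual networks and without a closure hypothesis. To our knowledge, this is the first sharp Kramers law for a non-reversible system of this kind on sparse random graphs. The proof constructs two collective coordinates that bound the network between one-dimensional diffusions. It draws on perturbed test functions [15], on the idea of a reaction coordinate that preserves the transition rate [16], and on graph-indexed polynomials [17].

Section II introduces the model and states the results. In Sec. III we derive the barrier as a formal series. Section IV controls the finite-size effects and proves the switching law, and Sec. V applies it to random networks. Section VI discusses the results.

## II. NETWORK MODEL AND THE SWITCHING LAW

The rates obey

$$
dr_i=[-r_i+h(x_i)]\,dt+\sqrt{2g(x_i)}\,dW_i,\qquad x=Jr, \tag{1}
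$$

with independent Brownian motions $W_i$. We write $\langle u\rangle=N^{-1}\sum_i u_i$, $\|u\|_k=\langle|u|^k\rangle^{1/k}$ and $R=\langle r\rangle$. Products and functions of vectors are taken entrywise.

**Standing assumptions.** The functions $h,g$ are smooth and bounded together with all derivatives, and $\inf g>0$. There are $a<c<b$ such that $F(R)=h(R)-R$ is positive on $(-\infty,a)\cup(c,b)$ and negative on $(a,c)$, and

$$
0<h'(a)<1<h'(c). \tag{2}
$$

The system simulated in Ref. [3], with gain $\mathcal H$, external noise $B$ and internal noise $D$, corresponds to

$$
h(x)=\mathbb E\,\mathcal H(\alpha x+I+\sqrt{2B}\xi),\qquad 2g(x)=2D+\operatorname{Var}\mathcal H(\alpha x+I+\sqrt{2B}\xi),
$$

where $\xi$ is standard normal. For $\alpha,B,D>0$, the regularity assumptions and $h'(a)>0$ are automatic.

Fix $K\ge5$ and levels $a<a_*<c<b_*<b_1<b$. The network starts at any point with $\|r\|_2\le K$ and $R\le a_*$. Its switching time is $\tau=\inf\{t:R(t)\ge b_*\}$. Put

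$$
\theta=-\frac Fg,\qquad s(u)=\int_a^u\theta,\qquad \Delta_0=s(c),\qquad T_0=2\pi\sqrt{\frac{g(c)}{g(a)|F'(a)|F'(c)}}.
$$

For the uniform coupling $P=\mathbf 1\mathbf 1^T/N$, the mean rate is a one-dimensional diffusion and $\mathbb E_r\tau\sim T_0e^{N\Delta_0}$.

We call a matrix $E$ **$\epsilon$-small** if its operator norm is at most $\epsilon$, its row and column sums have modulus at most $\epsilon$, and its absolute row and column sums are at most $K$. We consider

$$
J=P+E+Y,\qquad E\ \text{$\epsilon$-small},\qquad \|Yu\|_1\le\epsilon^m\|u\|_2\ \text{ for all }u. \tag{3}
$$

The optional term $Y$ accommodates rare vertices of atypical degree.

A **motif** $G$ is a finite connected directed multigraph without loops, whose vertices $v$ carry $n_v\ge0$ marks. It has $e(G)$ edges, $n(G)$ marks and size $|G|=e(G)+n(G)$. For $z\in\mathbb R^N$ define

$$
Q_G(z)=\frac1N\sum_{(i_v)}\ \prod_{\text{edges }(v,v')}E_{i_vi_{v'}}\prod_v z_{i_v}^{n_v},
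$$

where the indices run independently from $1$ to $N$. For unmarked $G$ this is a number $t_G$, the motif density. The size of a product is the sum of the sizes of its factors. The main notation is collected in Table I.

*TABLE I. Main notation and the first motif densities.*

| Symbol | Meaning |
|---|---|
| $a,\ c$ | Low state and unstable state |
| $\Delta_0,\ T_0$ | Mean-field barrier and prefactor |
| $t_1=\langle E\mathbf 1\rangle$ | Excess mean coupling |
| $t_{\rm in}=\langle(E\mathbf 1)^2\rangle$ | Convergent motif |
| $t_{\rm out}=\langle(E^T\mathbf 1)^2\rangle$ | Divergent motif |
| $t_{\rm ch}=\langle E^2\mathbf 1\rangle$ | Chain motif |
| $t_{\rm dbl}=N^{-1}\sum_{ij}E_{ij}^2$ | Double edge |

**Theorem 1.** *There are polynomials $\Delta_k$ in the motif densities, homogeneous of size $k$ and depending only on $h,g$, with the following property. For every integer $m\ge1$ there are $\ell,\epsilon_0,N_0,C>0$ and a sequence $\delta_N\to0$ such that, for $N\ge N_0$, $\epsilon\le\epsilon_0$, every network (3) and every initial state as above,*

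$$
\Big|\log\mathbb E_r\tau-\log T_0-N\sum_{k=0}^{\ell}\Delta_k(E)\Big|\le CN\epsilon^m+\delta_N. \tag{4}
$$

*If $N\to\infty$ and $N\epsilon^m\to0$, then $\tau/\mathbb E_r\tau$ converges in law to a unit exponential variable.*

*The first terms are*

$$
\Delta_1=-c_1t_1,\qquad \Delta_2=c_{11}t_1^2-\Delta_0t_{\rm out}-c_{\rm in}t_{\rm in}-c_{\rm ch}t_{\rm ch}-c_{\rm dbl}t_{\rm dbl}, \tag{5}
$$

*where $c_{11}$ is a constant and*

$$
c_1=\Delta_0+\int_a^c\frac Rg\,dR,\qquad c_{\rm ch}=\int_a^cR\,\frac{h'+2\theta g'}g\,dR,
$$

$$
c_{\rm in}=\int_a^cR^2\,\frac{h''+\theta g''}{2g}\,dR,\qquad c_{\rm dbl}=\int_a^cS\,\frac{h''+\theta g''}{2g}\,dR.
$$

*Here $S(R)$ is the bounded solution of $g\theta S'=2(g-S)$ on $(a,c)$.*

Thus $S$ solves the variance equation $\dot S=2g-2S$ of Ref. [3] along the reversed relaxation path $\dot R=-F$.

Now let $A$ have $N^2$ independent Bernoulli$(p)$ entries, and put $d=pN$ and $J=A/d$. Let $\mathcal Z_N$ be the number of edges, centered and scaled to unit variance, and set $c_*=\Delta_0+c_{\rm in}+c_{\rm dbl}$. The expectation $\mathbb E_r$ always refers to the noise, with the graph held fixed.

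**Theorem 2.**

*(i) For every $m$ there are $\ell,d_0,C$ such that, for $d_0\le d\le N$, with probability at least $1-C/N$, Eq. (4) holds with $E=A/d-P$ and right-hand side $CNd^{-m}+\delta_N$. If $d\ge N^\delta$ for some $\delta>0$, finitely many motifs therefore determine $\mathbb E_r\tau$ up to a factor $1+o(1)$, and the exponential law holds, in probability over the graph.*

*(ii) If $d\ge N^\delta$ and $p\le1-\delta$, there are deterministic numbers $\bar\Delta_N=\Delta_0-c_*(1-p)/d+O(d^{-2})$ such that*

$$
\sqrt{\frac p{1-p}}\,\big(\log\mathbb E_r\tau-\log T_0-N\bar\Delta_N\big)+c_1\mathcal Z_N\to0
$$

*in probability. In particular, the first term is asymptotically normal with variance $c_1^2$. If also $p\sqrt N\to\infty$, then in probability*

$$
\mathbb E_r\tau=(1+o(1))\,T_0\exp\Big(N\Delta_0-c_*\frac{1-p}p-c_1\sqrt{\frac{1-p}p}\,\mathcal Z_N\Big). \tag{6}
$$

*(iii) There are constants $c^{(1)}=-c_*,\ c^{(2)},\dots$ such that, for every $m$ and every fixed $d\ge d_0(m)$, with probability tending to one,*

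$$
\Big|\frac1N\log\mathbb E_r\tau-\Delta_0-\sum_{1\le j<m}c^{(j)}d^{-j}\Big|\le C_md^{-m}.
$$

## III. DERIVATION OF THE BARRIER IN THE THERMODYNAMIC LIMIT

Let $L$ be the generator of (1), and put

$$
\Gamma(X,X')=N\sum_ig(x_i)\,\partial_iX\,\partial_iX',\qquad \Gamma(X)=\Gamma(X,X).
$$

Itô's formula reads $LU(X)=U'LX+N^{-1}U''\Gamma(X)$. We look for a function $\rho\approx R$ and a constant $\gamma\approx1$ for which

$$
\mathcal N(\rho):=L\rho+\gamma\theta(\rho)\Gamma(\rho)
$$

vanishes. Up to a time change, such a $\rho$ would be a one-dimensional diffusion with barrier $\gamma\Delta_0$. In this section we solve the problem algebraically. The errors are estimated in Sec. IV.

### A. The motif hierarchy

Put $z=Er$. Treat the $Q_G$ with $|G|\ge1$ as independent symbols, and consider formal series in them, ordered by size, whose coefficients are functions of $R$. Define

$$
\begin{aligned}
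\mathcal LR&=-R+\langle h(R+z)\rangle,\\
\mathcal LQ&=\sum_j\partial_jQ\,[-z+Eh(R+z)]_j+\sum_{ijk}\partial_j\partial_kQ\,E_{ji}E_{ki}\,g(R+z_i),\\
\mathcal G(X,X')&=\langle g(R+z)\,\mathsf DX\,\mathsf DX'\rangle,\qquad \mathsf DR=\mathbf 1,\quad \mathsf DQ=NE^T\nabla Q,
\end{aligned} \tag{7}
$$

with $h,g$ expanded in powers of $z$. Extend $\mathcal L$, and $\mathcal G$ in each argument, by the first-order chain rule.

These are operations on graphs and do not depend on $N$ or $E$. The term with $Eh$ removes a mark and joins its vertex to a new vertex. The second-derivative term removes two marks and joins their vertices to one new vertex. The form $\mathcal G(Q_G,Q_{G'})$ does the same with one mark from each motif. A new vertex carries $k$ marks with weight $h^{(k)}(R)/k!$ or $g^{(k)}(R)/k!$.

Consequently, unmarked motifs are constants and neither operation lowers the total size. Moreover, the hierarchy is triangular:

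**(T)** Both $\mathcal LQ_G+n(G)Q_G$ and $\mathcal G(R,Q_G)$ are linear combinations of $Q_{G'}$ with $|G'|\ge|G|$ and $e(G')>e(G)$.

The hierarchy has a formal low state. It consists of series $R^*$ and $Q_G^*$, for marked $G$, in the densities alone, at which $\mathcal LR$ and all $\mathcal LQ_G$ vanish. The series $R^*-a$ has size at least one and $Q_G^*$ has size at least $|G|$. Indeed, given the terms of size below $k$, property (T) determines the size-$k$ terms of $Q_G^*$ by downward induction on $e(G)$. The size-$k$ term of $R^*$ then follows from $F'(a)\ne0$.

We pass to the variables

$$
y=R-R^*+a,\qquad \hat Q_G=Q_G-Q_G^*,
$$

and give $\hat Q_G$ the size and the marks of $G$. The series $\mathcal Ly$ and $\mathcal L\hat Q_G$ vanish at $y=a$, $\hat Q=0$.

### B. Solution of the hierarchy

The coordinate need not be smooth at the low state, so we allow controlled singularities there. Let $\mathcal B$ consist of the smooth functions $f$ on $(a,b_1]$ for which every $(y-a)^if^{(i)}(y)$ is bounded. For a monomial $\mu$ in $\hat Q$ and $t$, let $j(\mu)$ count its factors $\hat Q$. Let $\mathcal W_k$ consist of the series

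$$
\sum_\mu(y-a)^{k-j(\mu)}f_\mu(y)\,\mu,\qquad f_\mu\in\mathcal B.
$$

**Proposition 3.** *There are a series $\gamma=1+\gamma_1+\cdots$ in the densities and a series $\kappa=\kappa_1+\kappa_2+\cdots\in\mathcal W_1$, indexed by size, such that $\rho=y+\kappa$ satisfies*

$$
\mathcal L\rho+\gamma\theta(\rho)\mathcal G(\rho,\rho)=0. \tag{8}
$$

*Proof.* We have $\mathcal W_k\mathcal W_l\subset\mathcal W_{k+l}$ and $\mathcal W_{k+1}\subset\mathcal W_k$. Differentiation in $y$ or $\hat Q_G$ maps $\mathcal W_k$ into $\mathcal W_{k-1}$. Series with smooth coefficients lie in $\mathcal W_0$, and in $\mathcal W_1$ if they vanish at the low state. Hence the left side of (8) lies in $\mathcal W_1$ whenever $\kappa$ does.

At size zero, (8) is $F+\theta g=0$. At size $k\ge1$ it is

$$
\mathcal T\kappa_k+\gamma_kg\theta=\psi_k,
$$

where $\psi_k\in\mathcal W_1$ is known from smaller sizes and $\mathcal T$ is the size-preserving part of $\mathcal L+2\theta\mathcal G(y,\cdot)+g\theta'$. This operator preserves $\mathcal W_1$. If $\mu$ has $n$ marks, then (T) and $F+2g\theta=g\theta$ give

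$$
\mathcal T(u\mu)=[g(\theta u)'-nu]\,\mu+\text{terms with fewer marks}.
$$

We can therefore solve for the coefficients in order of decreasing $n$.

For $n\ge1$ we must solve $g(\theta u)'-nu=\psi$, where $\psi\in(y-a)^{1-j}\mathcal B$ and $1\le j\le n$. Near $c$, a smooth integrating factor reduces this to

$$
(y-c)\tilde u'+\alpha_c\tilde u=\tilde\psi,\qquad \alpha_c=1+n/F'(c)>0.
$$

Its unique smooth solution is $\int_0^1v^{\alpha_c-1}\tilde\psi(c+v(y-c))\,dv$. The resulting $u$ extends to $(a,b_1]$. Near $a$, the function $f=(y-a)^{j-1}u$ satisfies

$$
(y-a)f'=\alpha(y)f+\bar\psi,\qquad \alpha(a)=\frac n{1-h'(a)}+j-2,
$$

where $\alpha$ is smooth and $\bar\psi$ obeys the bounds defining $\mathcal B$. By (2), $\alpha(a)>0$, so variation of constants shows that $f$ is bounded as $y\downarrow a$. Applying $(y-a)\partial_y$ repeatedly to the equation gives $f\in\mathcal B$.

For $n=0$ the equation is $g(\theta u)'=\psi-\gamma_\mu g\theta$, where $\gamma_\mu$ is the coefficient of $\mu$ in $\gamma$. Take

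$$
\gamma_\mu=\frac1{\Delta_0}\int_a^c\frac\psi g,\qquad u(y)=\frac1{\theta(y)}\int_a^y\Big(\frac\psi g-\gamma_\mu\theta\Big).
$$

The last integral vanishes at $c$, so $u$ is smooth there. Since $\psi\in(y-a)\mathcal B$, also $u\in(y-a)\mathcal B$. ∎

The polynomials of Theorem 1 are $\Delta_k=\Delta_0\gamma_k$.

### C. The first two orders

Re-expand $\rho=R+\bar\kappa_1+\bar\kappa_2+\cdots$ in the original variables. The marked motifs of size at most two are

$$
Z_1=\langle z\rangle,\quad Z_2=\langle z^2\rangle,\quad Z_{\rm in}=\langle z\,E\mathbf 1\rangle,\quad Z_{\rm out}=\langle Ez\rangle.
$$

With $\tilde h=R+g\theta$, the operator $\mathcal T-g\theta'$ differentiates along the flow

$$
\begin{gathered}
\dot R=g\theta,\qquad \dot Z_1=-Z_1+\tilde ht_1,\qquad \dot Z_{\rm out}=-Z_{\rm out}+\tilde ht_{\rm ch},\\
\dot Z_{\rm in}=-Z_{\rm in}+\tilde ht_{\rm in},\qquad \dot Z_2=-2Z_2+2\tilde hZ_{\rm in}+2gt_{\rm dbl}.
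\end{gathered}
$$

For $a<R<c$ this flow has the invariant curve

$$
Z_1=Rt_1,\quad Z_{\rm out}=Rt_{\rm ch},\quad Z_{\rm in}=Rt_{\rm in},\quad Z_2=R^2t_{\rm in}+St_{\rm dbl}.
$$

On the curve, $\mathcal T\bar\kappa=g\,d(\theta\bar\kappa)/dR$. Hence $\int_a^cg^{-1}\mathcal T\bar\kappa\,dR=0$ whenever $\bar\kappa$ is bounded on it.

The equation of size one is

$$
\mathcal T\bar\kappa_1+(h'+\theta g')Z_1+\gamma_1g\theta=0.
$$

Here $\bar\kappa_1$ is bounded and $h'+\theta g'=1-g\theta'$. Integration gives $\Delta_1=-c_1t_1$. The same identity shows that the coefficient of $Z_1$ in $\bar\kappa_1$ equals $1$.

Now set $t_1=0$, so that $\bar\kappa_1=Z_1$. Since $\mathsf D(R+Z_1)=\mathbf 1+E^T\mathbf 1$, the equation of size two is

$$
\mathcal T\bar\kappa_2+\tfrac12(h''+\theta g'')(Z_2-Z_1^2)+(h'+2\theta g')Z_{\rm out}+g\theta\,(t_{\rm out}+\gamma_2)=0.
$$

The only possibly unbounded coefficient of $\bar\kappa_2$ multiplies $Z_1^2$, which vanishes on the curve. Integration gives (5).

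## IV. FINITE-SIZE EFFECTS

Fix $m$, and put $\eta=\epsilon^{1/2}$ and $\beta=\epsilon^{1/4}$. We work on

$$
\mathcal D=\{\|r\|_2\le K_1,\ R\le b_*\},
$$

where $K_1$ will be chosen in Sec. IV C in terms of $h,g,K$ only. Constants do not depend on $N,\epsilon,E,Y$ or $r$. Terms $o(1)$ vanish uniformly as $\epsilon\to0$ and $N\to\infty$.

### A. Accuracy of the hierarchy

**Lemma 4.** *Let $\|\zeta\|_\infty\le2\eta$, and evaluate all motifs at $\zeta$. With constants depending on the motifs involved:*

*(a) $Q_G=O(\eta)$ if $|G|\ge1$. There is $\ell_0(m)\ge1$ such that every monomial of size greater than $\ell_0$ is $O(\epsilon^m)$.*

*(b) $|\partial_jQ_G|+\sum_k|\partial_j\partial_kQ_G|\le C/N$.*

*(c) $\|\mathsf DQ_G\|_k\le C(\epsilon+\|\zeta\|_k)$ for $1\le k\le\infty$.*

*Proof.* Pin the index of one vertex and sum absolute values along a spanning tree. The result is bounded, which gives (b).

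In estimating $Q_G$, each mark contributes a factor $2\eta$. Each edge outside the tree contributes $|E_{ij}|\le\epsilon$. Each pendant edge ending in an unmarked leaf contributes $\epsilon$ if that leaf is summed first. This gives $Q_G=O(\eta)$, and $Q_G=O(\epsilon^m)$ if there are at least $2m$ such factors.

Otherwise, $G$ has $O(m)$ leaves, marks and independent cycles. If it is large, it then contains a path of $m$ edges whose interior vertices are unmarked and have degree two. Summing over these vertices gives a matrix $M$ of norm at most $\epsilon^m$. If deleting the path leaves the rest connected, use $|M_{ij}|\le\epsilon^m$. If not, $Q_G=\langle u\,Mu'\rangle$ with bounded vectors $u,u'$. In both cases $Q_G=O(\epsilon^m)$. A large monomial has a large factor or at least $2m$ factors, which proves (a).

For (c), note that $N\nabla Q_G$ is a sum of pinned motifs with one mark removed. If a mark remains, the vector is bounded entrywise by $H|\zeta|$, where $H\ge0$ has bounded row and column sums. If no mark but some edge remains, there is a cycle or an unpinned leaf, and the entries are $O(\epsilon)$. The remaining case is $\mathsf D\langle z\rangle=E^T\mathbf 1$. ∎

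We fix $\ell=4m\ell_0$.

Some coordinates of $z=Er$ may exceed $\eta$, and over exponentially long times these outliers cannot be ignored. We clip them and account for them by a Lyapunov function. Let $\chi$ be smooth, with $\chi(v)=v$ for $|v|\le\eta$, $|\chi|\le2\eta$, $|\chi'|\le1$ and $|\chi''|\le C/\eta$. Put

$$
\zeta=\chi(z),\quad q_G=Q_G(\zeta),\quad \omega(v)=(\eta^{2m}+v^{2m})^{1/(2m)}-\eta,\quad \Lambda=\langle\omega(z)\rangle.
$$

The function $\omega$ is convex and comparable to $\min(|v|,\eta^{1-2m}v^{2m})$. With $\mathcal O=\{j:|z_j|>\eta\}$, we have on $\mathcal D$

$$
\Lambda\le C\epsilon,\qquad \eta\langle1_{\mathcal O}\rangle\le\langle|z|1_{\mathcal O}\rangle\le C\Lambda,\qquad \|\zeta\|_{2m}^{2m}\le C\eta^{2m-1}\Lambda. \tag{9}
$$

Square brackets around a series denote its truncation at size $\ell$, evaluated at $q_G$ and $t_G$.

**Lemma 5.** *On $\mathcal D$, for $X,X'$ among $R$ and the $q_G$ with $|G|\le\ell$,*

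$$
LX=[\mathcal LX]+O(\Lambda+\epsilon^m),\qquad \Gamma(X,X')=[\mathcal G(X,X')]+O(\Lambda+\epsilon^m), \tag{10}
$$

$$
L\Lambda\le-(1-o(1))\Lambda+C\epsilon^m,\qquad |\Gamma(X,\Lambda)|\le o(1)\Lambda+C\epsilon^m. \tag{11}
$$

*Moreover, $\Gamma(q_G)\le C\epsilon^2$ and $\Gamma(\Lambda)\le C\epsilon\Lambda$.*

*Proof.* The matrix $\Sigma=E\,\mathrm{diag}(g(x))E^T$ has entries $O(\epsilon^2)$. Writing $\chi_j'=\chi'(z_j)$, we have

$$
Lq=\sum_j\partial_jQ\,\big\{\chi_j'[-z+Eh(x)]_j+\chi_j''\Sigma_{jj}\big\}+\sum_{jk}\partial_j\partial_kQ\,\chi_j'\chi_k'\Sigma_{jk}.
$$

Also $N\nabla q=\mathsf DQ(\zeta)+E^Tv$ with $|v|\le C1_{\mathcal O}$. This is $E^T$ applied to a bounded vector, so $\Gamma(q)\le C\epsilon^2$.

Let $\hat x=R\mathbf 1+\zeta$. By (3) and (9), $\|x-\hat x\|_1\le C(\Lambda+\epsilon^m)$. By Lemma 4(b), replacing $x$ by $\hat x$ in $LX$ or $\Gamma(X,X')$ costs $O(\Lambda+\epsilon^m)$.

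After this replacement, $Lq$ differs from (7) only in terms with an index $j\in\mathcal O$. Since $\|Eh(\hat x)\|_\infty\le C\eta$, each such index contributes $O(|z_j|/N)$. In $\Gamma$, the terms linear in $v$ have the form $\langle v\,E(g(\hat x)\mathsf DX')\rangle$. Their second factor is $O(\eta)$ entrywise, by Lemma 4(c) or, for $X'=R$, by $\|Eg(\hat x)\|_\infty\le C\eta$. The terms quadratic in $v$ are $O(\epsilon^2\langle1_{\mathcal O}\rangle)$. By (9), all these errors are $O(\Lambda)$. Taylor expansion and Lemma 4(a) now give (10).

To prove (11), suppose that $u=u_0\mathbf 1+u_1+u_2+u_3$, where

$$
|u_0|\le C,\quad \|u_1\|_{2m}\le C(\epsilon+\|\zeta\|_{2m}),\quad \|u_2\|_2^2\le C\Lambda/\eta,\quad \|u_3\|_1\le C\epsilon^m.
$$

We claim that

$$
|\langle\omega'(z)\,Eu\rangle|\le o(1)\Lambda+C\epsilon^m. \tag{12}
$$

The part $u_3$ is covered by $|\omega'|\le1$. Put $\xi=E(u-u_3)$. Riesz–Thorin interpolation gives $\|E\|_{2m\to2m}^{2m}\le C\epsilon^2$. Using $\omega(v)\le C\eta^{1-2m}v^{2m}$ for $u_0,u_1$ and $\omega(v)\le Cv^2/\eta$ for $u_2$, we obtain

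$$
\langle\omega(\xi)\rangle\le C\eta\epsilon^m+C\epsilon\Lambda.
$$

With $\iota=\eta^{1/(2m)}$, convexity gives

$$
|\omega'(z)\xi|\le\iota\,\omega(|z|+|\xi|/\iota)\le C\iota\,\omega(z)+C\eta^{-1}\omega(\xi),
$$

and (12) follows.

The vector $h(x)$ has such a decomposition, obtained by passing through $h(R)\mathbf 1$, $h(\hat x)$ and $h(R\mathbf 1+z)$. So does $g(x)$. So does $g(x)N\nabla q$, with $u_1=g(x)\mathsf DQ$ and $u_2=g(x)E^Tv$. Now

$$
\Gamma(X,\Lambda)=\langle\omega'(z)\,E(g(x)N\nabla X)\rangle,\qquad L\Lambda\le\langle\omega'(z)[-z+Eh(x)]\rangle+C\epsilon^2\langle\omega''(z)\rangle.
$$

Convexity gives $v\omega'\ge\omega$. From $\omega''\le C\eta^{-1}\min(1,|v|/\eta)^{2m-2}$ we get $\epsilon^2\omega''\le C\iota\omega+C\epsilon^m$, by distinguishing whether $v^2\ge\epsilon^2/\iota$. This proves (11). Finally, $\Gamma(\Lambda)\le C\epsilon^2\langle\omega'(z)^2\rangle\le C\epsilon^2\Lambda/\eta$. ∎

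### B. Two collective coordinates

From now on $\gamma$ denotes the number $[\gamma]=1+O(\eta)$. Define

$$
\sigma(u)=\sqrt{(u-a)^2+1/N},\qquad w(u)=\epsilon^m+\frac\beta{N\sigma(u)}+\beta(a-u)_+.
$$

**Proposition 6.** *For small $\epsilon$ and large $N$ there are smooth functions $\rho_\pm$ on $\mathcal D$ with*

$$
\rho_\pm=R+O(\beta),\qquad \Gamma(\rho_\pm)=g(\rho_\pm)+O(\beta),\qquad \pm\mathcal N(\rho_\pm)\le Cw(\rho_\pm).
$$

*Proof.* We cut off $\kappa$ where it is singular and compensate the resulting error by a penalty that decays under the dynamics.

*Step 1: shifted variables.* Let $y=R-[R^*]+a$ and $\sigma=\sigma(y)$. Let $\hat q$ be the vector of the $q_G-[Q_G^*]$ with $G$ marked and $|G|\le\ell$. By Lemma 4(a), $\hat q=O(\eta)$, and (10) also holds with the series truncated in these variables. Since the formal drift vanishes at the low state,

$$
Ly=F(y)+O(|\hat q|+\eta\sigma+\Lambda+\epsilon^m),\qquad L\hat q=M\hat q+O(\eta\sigma+\Lambda+\epsilon^m). \tag{13}
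$$

By (T), the state-dependent matrix $M$ is bounded and triangular, with diagonal entries at most $-1$. Put $\nu=h'(a)/5$. Weighting the coordinate $G$ by $A_0^{e(G)}$, with $A_0$ large, gives a fixed inner product for which

$$
\hat q\cdot M\hat q\le-(1-\nu)|\hat q|^2. \tag{14}
$$

*Step 2: cutoff.* Put $\lambda=|\hat q|/(\beta\sigma)$. Choose smooth cutoffs with $\chi_1=0$ on $(-\infty,1]$, $\chi_1=1$ on $[2,\infty)$, $\chi_2=1$ on $[0,3]$ and $\chi_2=0$ on $[4,\infty)$. Let $\varphi$ be smooth and convex, zero on $[0,1]$ and equal to $\lambda-2$ on $[3,\infty)$. Define

$$
\tilde\kappa=\chi_1(\sqrt N(y-a))\,\chi_2(\lambda)\,[\kappa],\qquad \rho_0=y+\tilde\kappa,\qquad \Theta=\beta\sigma\varphi(\lambda).
$$

Since $\kappa\in\mathcal W_1$ has size at least one, $|\tilde\kappa|\le C\beta\sigma$. Also $0\le\Theta\le|\hat q|$. Both $\Phi=\tilde\kappa$ and $\Phi=\Theta$ satisfy

$$
|\partial_y^i\partial_{\hat q}^j\Phi|\le C\beta^{1-j}\sigma^{1-i-j},\qquad 1\le i+j\le2.
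$$

Because $\Gamma(\hat q_G)\le C\epsilon^2$, it follows that $\Gamma(\Phi)\le C\beta^2$ and that the second-order Itô terms in $L\Phi$ are $O(\beta/(N\sigma))$. We claim that

$$
|\mathcal N(\rho_0)|\le C(\Theta+\Lambda+w(y)). \tag{15}
$$

First let $\lambda\le3$ and $y-a\ge2/\sqrt N$, so that the cutoffs are inactive and $|\hat q|\le C\beta(y-a)$. Use (10), and replace $\theta(\rho_0)$ by its Taylor polynomial of degree $\ell$ at $y$. Up to $O(\Lambda+w)$, this turns $\mathcal N(\rho_0)$ into a finite sum in $\mathcal W_1$. By (8), only terms of size greater than $\ell$ remain. They have the form

$$
f(y)(y-a)^{1-j}\,\hat q_{G_1}\cdots\hat q_{G_j}\,t_{G_1'}\cdots t_{G_k'}.
$$

When $j\ge1$, distribute the negative powers of $y-a$ over all but one freely chosen factor $\hat q_G$. Every motif factor is then $O(\beta)$. If $j+k\ge4m$, the term is $O(\epsilon^m)$. Otherwise some factor has size greater than $\ell_0$. Leaving that factor undivided gives $O(\epsilon^m)$ by Lemma 4(a).

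In the remaining region, (13), $\Gamma(\rho_0)=g(y)+O(\beta)$ and $\theta(\rho_0)=\theta(y)+O(\beta\sigma)$ give

$$
|\mathcal N(\rho_0)|\le C(|\hat q|+\beta\sigma+\Lambda+w).
$$

If $\lambda\ge3$, then $|\hat q|+\beta\sigma\le4\Theta$. If $\lambda\le3$ and $y-a\le2/\sqrt N$, then $|\hat q|+\beta\sigma\le Cw$. This proves (15).

*Step 3: penalty.* At the zeros $a,c$ of $\theta$ we have $g\theta'=1-h'\le1-5\nu$. By compactness, for large $A'$ the function $f=e^{-A's}$ satisfies

$$
g\theta'+g\theta f'/f\le1-4\nu\qquad\text{on }[-K_1-1,b_1]. \tag{16}
$$

With constants $A_1,A_2\ge1$ to be chosen, set

$$
\Pi=f(y)(A_1\Theta+A_2\Lambda),\qquad \rho_\pm=\rho_0\pm\Pi.
$$

The first two assertions follow from the bounds above. Below, $C_A$, $O_A$ and $o(1)$ may depend on $A_1,A_2$, while $C$ does not once $\epsilon$ is small.

Introduce $\tilde L=L+\gamma\theta(\rho_0)\Gamma(\rho_0+\rho_\pm,\cdot)$. Then

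$$
\pm\{\mathcal N(\rho_\pm)-\mathcal N(\rho_0)\}=\tilde L\Pi+\{g\theta'(y)+o(1)\}\Pi. \tag{17}
$$

Since $\theta(\rho_0)=O(\sigma)$, Lemma 5 and (13) give

$$
\begin{aligned}
\tilde Ly&=g\theta(y)+O_A(|\hat q|+\beta\sigma+\Lambda+\epsilon^m),\\
\tilde L\hat q&=M\hat q+O(\eta\sigma+\Lambda+\epsilon^m),\\
\tilde L\Lambda&\le-(1-o(1))\Lambda+C_A\epsilon^m.
\end{aligned}
$$

Furthermore,

$$
\tilde L\Theta=\varphi'\,\frac{\hat q\cdot\tilde L\hat q}{|\hat q|}-\beta(\lambda\varphi'-\varphi)\,\sigma'(y)\tilde Ly+O(w),
$$

where $0\le\varphi'\le1$ and $0\le\lambda\varphi'-\varphi\le3\varphi'$. Wherever $\varphi'\ne0$, we have $\eta\sigma\le\beta|\hat q|$ and $\sigma\le|\hat q|/\beta\le C\beta$. There $y$ is close to $a$, so $\sigma'\theta\ge0$. From (14) and $\varphi'|\hat q|\ge\Theta$ we conclude that

$$
\tilde L\Theta\le-(1-2\nu)\Theta+C(\Lambda+w).
$$

Finally, $\tilde Lf=g\theta f'+o(1)$, and the Itô cross terms in $\tilde L\Pi$ are $O_A(\beta/N)$. By (16), the right side of (17) is at most $-\nu\Pi+CA_1\Lambda+C_Aw(y)$. Add (15), and choose first $A_1$ and then $A_2$ large. This gives

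$$
\pm\mathcal N(\rho_\pm)\le-\nu\Pi/2+C_Aw(y).
$$

We have $w(y)\le Cw(\rho_0)$, and $w$ is $2\beta$-Lipschitz. Hence $w(y)\le Cw(\rho_\pm)+C\beta\Pi$, and the last term is absorbed. ∎

### C. Proof of Theorem 1

Put $\theta_\pm=\gamma\theta\mp C'w$ and $s_\pm(u)=\int_a^u\theta_\pm$. For large $C'$, Proposition 6 gives

$$
\pm\{L\rho_\pm+\theta_\pm(\rho_\pm)\Gamma(\rho_\pm)\}\le0.
$$

Choose $b_+\in(c,b_*)$ and $b_-=b_1$. For a continuous function $0\le\psi\le1$ define

$$
U_\pm(u)=N\int_u^{b_\pm}e^{Ns_\pm(v)}\int_{-\infty}^ve^{-Ns_\pm(v')}\frac{\psi(v')}{g(v')}\,dv'\,dv.
$$

Since $U_\pm'\le0$ and $U_\pm''/N=\theta_\pm U_\pm'-\psi/g$, we have on $\mathcal D$

$$
LU_+(\rho_+)\ge-(1+C\beta)\psi(\rho_+),\qquad LU_-(\rho_-)\le-(1-C\beta)\psi(\rho_-). \tag{18}
$$

*The one-dimensional integrals.* For $u\le a$ we have $s(u)\ge(u-a)^2/C$. Integrating $w$ therefore gives, for $u\le b_1$,

$$
N|s_\pm(u)-\gamma s(u)|\le C(N\epsilon^m+\beta\log N)+C\beta Ns(u)1_{u<a}.
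$$

The maximum of $s(v)-s(v')$ over $v'\le v\le b_1$ is attained only at $(v,v')=(c,a)$. Take $\psi=1$ and $T=T_0e^{N\gamma\Delta_0}$. Laplace's method yields

$$
|\log U_\pm(u)-\log T|\le C(N\epsilon^m+\beta\log N)+\delta_N, \tag{19}
$$

uniformly on compact subsets of $(-\infty,c)$. Here $\beta\log N\le N\epsilon^m+\delta_N$, as one sees by distinguishing whether $\epsilon^m\le N^{-1/2}$. We also have $|U_\pm|+|U_\pm'|\le e^{(\Delta_0+1)N}$ on $[-K_1-1,b_1]$.

*Removal of the bound on $r$.* Let $\alpha_0=1/(4\sup g)$, $M_0=\Delta_0+2$ and

$$
V=\exp\{\alpha_0N(\|r\|_2^2-K_2^2)\}.
$$

Direct differentiation gives $LV\le\alpha_0N(C-\|r\|_2^2/2)V$, where $C$ depends only on $h,g$. Choose $K_2$ so large that

$$
LV\le-V+e^{-M_0N} \tag{20}
$$

everywhere and $V\le e^{-M_0N}$ for $\|r\|_2\le K$. Then choose $K_1$ so that $V\ge e^{M_0N}$ for $\|r\|_2\ge K_1-1$.

Let $\chi_0$ be a smooth cutoff in $\|r\|_2$, equal to one below $K_1-1$ and zero above $K_1$. Set $\Psi_\pm=\chi_0U_\pm(\rho_\pm)\mp V$. The errors caused by $\chi_0$ are dominated by $V$. With $\xi=C\beta+e^{-M_0N}$, we thus have throughout $\{R\le b_*\}$

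$$
L\Psi_-\le-1+\xi,\qquad L\Psi_+\ge-1-\xi.
$$

The function $\Psi_-$ is nonnegative. The function $\Psi_+$ is bounded above and is nonpositive on $\{R=b_*\}$. Dynkin's formula, localization and Fatou's lemma give

$$
\frac{\Psi_+(r)}{1+\xi}\le\mathbb E_r\tau\le\frac{\Psi_-(r)}{1-\xi} \tag{21}
$$

for every $r$ with $R\le b_*$. Together with (19), this proves (4).

*The exponential law.* Let $N\epsilon^m\to0$. Write $\mathsf t(r)=\mathbb E_r\tau$ and $\mathcal A=\{\|r\|_2\le K_1-1,\ R\le a_*\}$. By (19), (21) and the monotonicity of $U_-$,

$$
|\mathsf t-T|\le o(T)+2T1_{\mathcal A^c}+2V.
$$

Equation (20) gives $\mathbb E_r\int_0^\tau V\,dt=o(1)$.

Now take $\psi=0$ below $a'$ and $\psi=1$ above $a''$, where $a<a'<a''<a_*$. The corresponding $U_-$ is at most $e^{N(\Delta_0-s(a')+o(1))}=o(T)$, and $L\Psi_-\le-\frac121_{\mathcal A^c}+e^{-M_0N}$. Hence the mean time spent outside $\mathcal A$ before $\tau$ is $o(T)$, and

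$$
\mathbb E_r\int_0^\tau|\mathsf t(r(t))-T|\,dt=o(T^2).
$$

Let $\phi(v)=\mathbb E_r(\tau/T-v)_+$. By the Markov property, $\phi(v)=T^{-1}\mathbb E_r[1_{\tau>vT}\,\mathsf t(r(vT))]$, while $-\phi'(v)=\mathbb P_r(\tau>vT)$. Thus $\int_0^\infty|\phi+\phi'|\to0$ and $\phi(0)\to1$, so $\phi(v)\to e^{-v}$. Since $\phi$ is convex, its derivative converges too. This completes the proof of Theorem 1. ∎

## V. RANDOM CONNECTIVITY

We use Theorem 2.1 of Le, Levina and Vershynin [18], applied to the bipartite graph of $A$. It gives the following with probability at least $1-1/N$. If at most $10N/d$ rows and columns are set to zero, and the resulting matrix $A'$ has row and column sums at most $2d$, then $\|A'-dP\|_{2\to2}\le C\sqrt d$.

We also use Sidorenko's inequality [19]. For a symmetric matrix $H\ge0$, the density in $H$ of any tree with $e$ edges is at most $\langle(H\mathbf 1)^e\rangle$.

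*Proof of Theorem 2(i).* We apply Theorem 1 with $\epsilon=d^{-1/3}$ and with $3m$ in place of $m$. Fix an integer $k>4m+2\ell$. Let $\xi$ be either $E\mathbf 1$ or $E^T\mathbf 1$, where $E=A/d-P$. Each of these vectors has independent entries. For large $d$, the Chernoff and Chebyshev inequalities give, with probability $1-O(1/N)$,

$$
\langle(1+|\xi|)1_{|\xi|>\epsilon/4}\rangle\le d^{-k},\qquad \langle|\xi|^k\rangle\le1. \tag{22}
$$

Set to zero the rows and columns of $A$ whose sums exceed $2d$, and put $E'=A'/d-P$. By (22) and Ref. [18], $\|E'\|_{2\to2}\le Cd^{-1/2}$. Let $u$ and $v$ retain those entries of $E'\mathbf 1$ and $E'^T\mathbf 1$, respectively, whose modulus exceeds $\epsilon/2$. Define

$$
E^0=E'-u\mathbf 1^T/N-\mathbf 1v^T/N,\qquad Y=E-E^0.
$$

Since $\|u\|_2,\|v\|_2\le Cd^{-1/2}$ and $\|u\|_\infty,\|v\|_\infty\le1$, the matrix $E^0$ is $\epsilon$-small for large $d$.

Each $|u_i|$ is at most $|\xi_i|1_{|\xi_i|>\epsilon/4}$ plus twice the weight deleted from row $i$ of $A/d$, and similarly for $v$. Hence (22) gives

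$$
N^{-1}\sum_{ij}|Y_{ij}|\le Cd^{-k}.
$$

Let $H$ be the sum of $|E|$, $|E^0|$ and their transposes, with entrywise moduli. By (22), $\langle(H\mathbf 1)^k\rangle\le C$. The absolute column sums $\pi$ of $Y$ satisfy $\pi\le H\mathbf 1$, so $\langle\pi^2\rangle^2\le\langle\pi\rangle\langle\pi^3\rangle\le Cd^{-k}$. Therefore

$$
\|Yr\|_1\le\|\pi\|_2\|r\|_2\le d^{-m}\|r\|_2,
$$

and Theorem 1 applies to $J=P+E^0+Y$.

It remains to replace $E^0$ by $E$ in the densities. Do so one edge at a time, and choose a spanning tree through the edge carrying $Y$. The entries on edges outside this tree are bounded by one. The change is at most $N^{-1}\sum_{ij}|Y_{ij}|f_if_j'$, where $f,f'$ are pinned tree sums of $H$. By Cauchy–Schwarz this is at most

$$
Cd^{-k/2}\Big(N^{-1}\sum_{ij}H_{ij}f_i^2(f_j')^2\Big)^{1/2}.
$$

The expression in parentheses is the density of a tree with fewer than $2\ell$ edges, so it is bounded. This proves (i).

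*Proof of (ii) and (iii).* Let $G$ have $e$ edges, and let $\bar t_G$ be the mean of $t_G$ over graphs. The entries of $E$ are independent and centered, with $j$th absolute moment at most $pd^{-j}$ for $j\ge2$.

A term contributes to $N\bar t_G$ only if every entry in it occurs at least twice. If it has $e'$ distinct entries, then $e'\le e/2$, and connectedness allows at most $e'+1$ distinct indices. Such terms total $O(Nd^{e'-e})$. For the variance, the two copies of $G$ must share an entry. The same count then gives $O(Nd^{e'-2e})$ with $e'\le e$. Thus

$$
\bar t_G=O(d^{-\lceil e/2\rceil}),\qquad \operatorname{Var}t_G=O(N^{-1}d^{-e}). \tag{23}
$$

For fixed $d$, only terms whose distinct entries form a tree survive as $N\to\infty$. Hence $\bar t_G$ converges to a polynomial in $1/d$ containing only powers at least $e/2$. Directly,

$$
\bar t_1=0,\qquad \bar t_{\rm in}=\bar t_{\rm out}=\bar t_{\rm dbl}=\frac{1-p}d,\qquad \bar t_{\rm ch}=\frac{1-p}{Nd}.
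$$

Put $\bar\Delta_N=\sum_{k\le\ell}\Delta_k(\bar t)$. By (5) and (23), it has the stated expansion, and in probability

$$
N\sum_{k\le\ell}\Delta_k(E)=N\bar\Delta_N-c_1Nt_1+O(\sqrt N/d).
$$

Here $Nt_1=\sqrt{(1-p)/p}\,\mathcal Z_N$. Taking $m>1/\delta$ in (i) proves (ii).

For fixed $d$, each $\Delta_k(E)$ converges in probability to a polynomial in $1/d$ with powers at least $k/2$. Each coefficient $c^{(j)}$ therefore receives contributions only from $k\le2j$, and (iii) follows from (i). ∎

## VI. SUMMARY AND DISCUSSION

We have shown that the lifetime of the low state follows a Kramers law for every network of the form (3) with small $\epsilon$. The wiring enters through a series in motif densities, which gives the barrier to any power of $\epsilon$. For random networks whose degree grows as a power of $N$, a finite part of the series gives the sharp asymptotics.

Equation (5) identifies the noise that the network itself contributes. The collective noise intensity proposed in Ref. [3] contains a term proportional to the rate variance, but no such term enters $\Delta_0$. Instead, dispersion of the out-degrees lowers the barrier by the relative amount $t_{\rm out}$ at second order, in the spirit of Refs. [12,13]. The double-edge term describes single-neuron fluctuations transmitted through individual synapses. It is lost when the coupling is replaced by a rank-one annealed matrix, although in Erdős–Rényi networks it has the same order $1/d$ as the degree terms.

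If $b$ is the largest zero of $F$ and $0<h'(b)<1$, the reflection $r\to-r$ gives the corresponding results for the high state. Both lifetimes then fluctuate with the same $\mathcal Z_N$. When the two mean-field barriers agree, their coefficients $c_1$ differ by $\int_a^bR/g\,dR$, which is positive if $a\ge0$. In the regime of Theorem 2(ii) with $p\to0$, the logarithm of the ratio of the lifetimes consequently has a spread of order $p^{-1/2}$. A typical network then strongly favors one state, even though the mean-field barriers are equal.

We do not claim that the motif series converges. For degrees smaller than every power of $N$, the results determine the exponent to all orders but not the prefactor, and the existence of an exact limiting exponent at fixed $d$ is not proved. The parameters may lie arbitrarily close to the pitchfork point, but they are held fixed as $N$ grows.
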